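# Sharp limits on the penalty level in adaptive $L_1$ quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Gallagher and Kulasekera (2013) state oracle properties of adaptive $L_1$ quantile regression for penalty levels $\sqrt s\log p\ll\lambda_n\ll\sqrt n/s$, where $s$ of the $p$ covariates are active. We study how far this range extends. We assume sub-Gaussian covariates, smooth heterogeneous errors, active coefficients separated from zero, $p\ge n$, $s^3\log^2n=o(n)$ and $s\log p=o(n)$. With the $L_1$ penalized pilot and design eigenvalues bounded away from zero and infinity, the oracle properties hold for $\sqrt{s\log p}\ll\lambda_n\ll\sqrt{n/s}$. A Gaussian example shows that both ends are necessary, so the exact growth condition is $s^2\log p=o(n)$. The upper eigenvalue bound can be dropped when $s\log^3p=O(n)$. The lower bound cannot be replaced by the restricted eigenvalue condition of that paper. For $\log p\le s$, we construct a heterogeneous model in which the $L_1$ pilot with unit loadings has its usual rate, yet selection fails whenever $\lambda_n\le c\sqrt s\log p$. In that model the exact growth condition is $s^2\log^2p=o(n)$.

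**Keywords:** Adaptive weights; Quantile regression; Oracle properties; Lower bounds; Noise stability

## 1. Introduction

We observe independent copies of $(\mathbf x,y)$ from the model

$$y=\mathbf x^\top\beta^*+\epsilon,\qquad \mathbf x=(1,z_1,\dots,z_p)^\top,\qquad P(\epsilon\le0\mid\mathbf x)=\tau,\tag{1}$$

where $\tau\in(0,1)$ is fixed and only $s$ slopes are nonzero. The law of $\epsilon$ may depend on $\mathbf x$. Zheng, Gallagher and Kulasekera (2013), henceforth ZGK, estimate $\beta^*$ in two steps. They compute a pilot $\tilde\beta$ and then penalize the $j$th slope at level $\lambda_n(|\tilde\beta_j|^{-1}\wedge\sqrt n)$. Their oracle theorem requires $\sqrt s\log p\ll\lambda_n\ll\sqrt n/s$. Even for bounded $s$, this excludes $p=\exp(n^\alpha)$ with $\alpha\ge1/2$.

The lower end of this range arises as follows. An inactive covariate is removed when its pilot coefficient times its score is below $\lambda_n$. The largest pilot error can be of order $\sqrt{s\log p/n}$, and the largest score of order $\sqrt{n\log p}$. Their product is $\sqrt s\log p$. This bound is tight only if the two maxima can occur at the same covariate. Since both steps use the same data, and the pilot favors covariates with large scores, it is not evident whether they can.

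Reciprocal weights go back to Zou (2006). Huang et al. (2008) and van de Geer et al. (2011) analyzed them for high-dimensional least squares, and the latter examined the limits imposed by a weighted irrepresentable condition. For quantile regression, Belloni and Chernozhukov (2011) established the rate of the $L_1$ pilot, and Zheng et al. (2015) extended the adaptive method to a continuum of quantile levels. To our knowledge, earlier analyses bound the pilot errors and the scores separately. Weights derived from folded concave penalties (Fan, Fan and Barut, 2014; Fan, Xue and Zou, 2014) vanish on strong signals, and our lower bounds do not concern them.

Under conditions B1–B4 below, we obtain three results.

- For the $L_1$ pilot and a design with eigenvalues bounded away from zero and infinity, the range $\sqrt{s\log p}\ll\lambda_n\ll\sqrt{n/s}$ is sufficient, and in a Gaussian model it is necessary. For bounded $s$ this allows every $\alpha<1$.
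- If $s\log^3p=O(n)$, the same range is sufficient with no upper bound on the eigenvalues. The proof rests on a noise stability inequality for penalized regression quantiles.
- Under the assumptions of ZGK, the order $\sqrt s\log p$ cannot be lowered, even for the $L_1$ pilot with unit loadings. For $\log p\le s$, we combine heterogeneous errors with collinear inactive covariates so that a large pilot error falls on a covariate with an extreme score.

Section 2 defines the estimators. Section 3 gives the sufficient conditions and Section 4 the lower bounds. Section 5 concludes, and the proofs are in the appendices.

## 2. The adaptive $L_1$ quantile regression

All quantities may depend on $n$, except for constants $c,C>0$, whose values may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\ll b$ for $a/b\to0$. "With high probability" means with probability tending to one. Put

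$$L=\log p,\qquad r_n=\sqrt{sL/n}.$$

Let $T=\{0,\dots,s\}$ index the intercept and the nonzero slopes. Write $\Sigma=E\mathbf x\mathbf x^\top$ and $\|\delta\|_\Sigma^2=\delta^\top\Sigma\delta$, and let $\|\cdot\|$ be the Euclidean norm. The design matrix $X$ has columns $X_j$. The check function is $\rho_\tau(t)=t\psi_\tau(t)$ with $\psi_\tau(t)=\tau-1\{t\le0\}$, and $\psi$ is the vector with entries $\psi_i=\psi_\tau(\epsilon_i)$.

The *$L_1$ pilot* minimizes

$$\sum_{i=1}^n\rho_\tau(y_i-\mathbf x_i^\top\beta)+\mu_n\sum_{j=1}^p\sigma_j|\beta_j|,\qquad \mu_n=c_0\sqrt{nL},\tag{2}$$

where $c_0\ge4$ is fixed. The loadings are either $\sigma_j=\|X_j\|/\sqrt n$, as in Belloni and Chernozhukov (2011), or the *unit loadings* $\sigma_j=1$. If there are several minimizers, we take the one of least Euclidean norm.

More generally, a pilot is any statistic $\tilde\beta$. It is *$r_n$-consistent* if $\|\tilde\beta-\beta^*\|=O_p(r_n)$. For a nonrandom $\lambda_n>0$, the adaptive estimator $\hat\beta$ is any minimizer of

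$$\sum_{i=1}^n\rho_\tau(y_i-\mathbf x_i^\top\beta)+\lambda_n\sum_{j=1}^p\omega_j|\beta_j|,\qquad\omega_j=|\tilde\beta_j|^{-1}\wedge\sqrt n.\tag{3}$$

## 3. Asymptotic properties

### 3.1. Regularity conditions

**B1 (Errors).** The conditional density $f(\cdot\mid\mathbf x)$ of $\epsilon$ is continuously differentiable. It and its derivative are bounded in absolute value by a constant $\bar f$, and $f(0\mid\mathbf x)\ge\underline f$ for a constant $\underline f>0$.

**B2 (Covariates).** $Ez_j^2=1$ for all $j$. For every $\delta$, the sub-Gaussian norm of $\mathbf x^\top\delta$ is at most $C\|\delta\|_\Sigma$. The block $\Sigma_T$ satisfies $\Sigma_T\succeq cI$.

**B3 (Signals).** $\min_{1\le j\le s}|\beta_j^*|\ge b_0$ for a constant $b_0>0$.

**B4 (Growth).** $p\ge n$, $s\ge1$, $s^3\log^2n=o(n)$ and $sL=o(n)$.

B1 and B3 correspond to conditions A1 and A5 of ZGK. B2 is stronger than their moment conditions. The requirement $s^3\log^2n=o(n)$ is the classical type of condition for normality of the oracle estimator (He and Shao, 2000), and it does not involve $p$.

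### 3.2. Oracle properties

Let $J=E[f(0\mid\mathbf x)\mathbf x\mathbf x^\top]$. The *oracle properties* are the following.

- **O1.** $P(\hat\beta_{T^c}=0\text{ and }\hat\beta_j\ne0\text{ for }1\le j\le s)\to1$.
- **O2.** $\|\hat\beta-\beta^*\|=O_p(\sqrt{s/n})$.
- **O3.** For every sequence of nonzero $\alpha\in\mathbb R^{s+1}$,
$$\frac{\sqrt n\,\alpha^\top(\hat\beta_T-\beta_T^*)}{\{\tau(1-\tau)\,\alpha^\top J_T^{-1}\Sigma_TJ_T^{-1}\alpha\}^{1/2}}\xrightarrow{D}N(0,1).$$

O3 uses the sandwich variance of the oracle estimator in place of the normalization printed in ZGK.

**Theorem 3.1.** *Assume B1–B4 and $\lambda_n\ll\sqrt{n/s}$. The oracle properties hold in each of the following cases.*

*(a) The pilot is the $L_1$ pilot, $cI\preceq\Sigma\preceq CI$, and $\lambda_n\gg\sqrt{sL}$.*

*(b) The pilot is the $L_1$ pilot, $\Sigma\succeq cI$, $sL^3=O(n)$, and $\lambda_n\gg\sqrt{sL}$.*

*(c) The pilot is $r_n$-consistent and $\lambda_n\gg\sqrt s\,L$.*

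The gain in (a) and (b) comes from the next result. For $j>s$, define the residualized covariate and its score by

$$w_j=z_j-J_{jT}J_T^{-1}\mathbf x_T,\qquad Z_j=\sum_{i=1}^nw_{ij}\psi_i .$$

**Proposition 3.1.** *Assume B1–B4 and $\Sigma\succeq cI$. If $\Sigma\preceq CI$ or $sL^3=O(n)$, then the $L_1$ pilot satisfies*

$$\sum_{j>s}\tilde\beta_j^2Z_j^2=O_p(sL).$$

**Remark 3.1.** This is the bound one would get from an $r_n$-consistent pilot computed on an independent sample. For least squares with Gaussian errors, bounds of this type follow from the second order Stein formula of Bellec and Zhang (2021). That route differentiates the estimator with respect to the errors. We use finite resampling instead, which accommodates the check loss and heterogeneous errors.

### 3.3. The choice of $\lambda_n$

The geometric mean of $\sqrt{sL}$ and $\sqrt{n/s}$ does not depend on $s$. Its ratio to the first, and the ratio of the second to it, both equal $(n/(s^2L))^{1/4}$. Theorem 3.1 therefore gives a rule that needs no estimate of $s$.

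**Corollary 3.1.** *Under the assumptions of Proposition 3.1, if $s^2L=o(n)$, then the $L_1$ pilot and $\lambda_n=(n\log p)^{1/4}$ yield the oracle properties.*

## 4. Lower bounds

In both models below, $z_1,\dots,z_s$ are independent standard normal variables, $\bar z=s^{-1/2}\sum_{j=1}^sz_j$, and $\beta_j^*=1$ for $j\in T$. The variable $\epsilon^0$ is normal with variance one and $\tau$th quantile zero. Covariates that are not specified are standard normal *noise covariates*. All primitive variables are independent.

**Model 1.** Let $v$ be standard normal, $z_{s+1}=0.8\bar z+0.6v$, and $\epsilon=\epsilon^0$.

This design violates the irrepresentable condition in the manner of Zhao and Yu (2006). It satisfies B1–B3, and the eigenvalues of $\Sigma$ lie in $[0.2,1.8]$.

**Theorem 4.1.** *Consider model 1 under B4, with $s\ge2$.*

*(i) With the $L_1$ pilot, the oracle properties hold if and only if $\sqrt{sL}\ll\lambda_n\ll\sqrt{n/s}$. Hence some choice of $\lambda_n$ yields them if and only if $s^2L=o(n)$.*

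*(ii) They hold for every $r_n$-consistent pilot if and only if $\sqrt s\,L\ll\lambda_n\ll\sqrt{n/s}$.*

The unfavorable pilots in (ii) are artificial. In the next model, the $L_1$ pilot itself is unfavorable.

**Model 2.** Let $d=\lfloor L/100\rfloor$ and $\eta>0$. Let $v,v_1,\dots,v_d$ be standard normal variables, let $\xi,\xi'$ be standard normal vectors in $\mathbb R^d$, and let $\zeta$ be uniform on $\{-1,1\}$. Set $\epsilon=\epsilon^0/(2+\zeta)$. The inactive covariates include

$$z_\theta=\frac{\bar z+v+d^{-1/2}\theta^\top\{\xi/2+\eta(\zeta\xi+\xi')\}}{(9/4+2\eta^2)^{1/2}},\qquad\theta\in\{-1,1\}^d,$$

$$z_l^\pm=\frac{d^{-1/2}\bar z+v_l\pm\xi_l}{(2+1/d)^{1/2}},\qquad l=1,\dots,d.$$

Under B4, $s+2^d+2d\le p$ for large $n$.

**Theorem 4.2.** *Assume B4 and $L\le s$, and use the $L_1$ pilot with unit loadings. There are a sequence $\eta=\eta_n>0$ and a constant $c_*>0$ for which model 2 has the following properties.*

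*(i) B1–B3 hold, $\|\delta_T\|\le2\|\delta\|_\Sigma$ for all $\delta$, and the pilot is $r_n$-consistent.*

*(ii) If $\lambda_n\le c_*\sqrt s\,L$, then $P(\hat\beta_{T^c}=0)\to0$.*

*(iii) Some choice of $\lambda_n$ yields the oracle properties if and only if $s^2L^2=o(n)$.*

**Remark 4.1.** By (i), model 2 satisfies conditions A1, A2 (with $m=0$), A4 and A5 of ZGK, as well as their requirement on the pilot. The dimensions can be chosen to satisfy their A3. Thus the order $\sqrt s\log p$ in their theorem is optimal. The theorem also shows that $\Sigma\succeq cI$ in Theorem 3.1(b) cannot be weakened to the restricted eigenvalue condition in (i).

**Remark 4.2.** In model 2, shrinkage of the active slopes forces the pilot to put total mass of order $r_n$ on the $z_\theta$. The pairs $z_l^\pm$ cancel the term $\theta^\top\xi$ at no cost in penalty, so all $\theta$ are tied when $\eta=0$. The small term in $\eta$ selects a single winner. Heterogeneity correlates this choice with the scores of $\xi$, and the winner's score is then of order $\sqrt{nL}$.

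## 5. Conclusion

For well-conditioned designs satisfying B1–B4, the $L_1$ pilot permits a penalty smaller by the factor $\sqrt{\log p}$ than its rate alone would justify. The oracle properties then extend exactly to $s^2\log p=o(n)$. Under the restricted eigenvalue condition of ZGK this gain can disappear. We have not determined whether the condition $s\log^3p=O(n)$ in Theorem 3.1(b) is needed. Theorem 4.2 is proved only for unit loadings and $\log p\le s$.

## Appendix A. Consistency and sparsity

Write $h=\beta-\beta^*$ and $\tilde h=\tilde\beta-\beta^*$, and put

$$\mathcal L(h)=\sum_i\{\rho_\tau(\epsilon_i-\mathbf x_i^\top h)-\rho_\tau(\epsilon_i)\},\qquad \mathcal R=E\mathcal L/n,\qquad Q(h)=\mathcal L(h)+\mu_n\sum_{j\ge1}\sigma_j|\beta_j^*+h_j|.$$

For convex $\mathcal P$, a point $h$ minimizes $\mathcal L+\mathcal P$ if and only if some *dual vector* $a$ satisfies

$$a_i\in\partial\rho_\tau(\epsilon_i-\mathbf x_i^\top h)\ \text{ for all }i,\qquad X^\top a\in\partial\mathcal P(h).\tag{A.1}$$

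A dual vector for one minimizer is a dual vector for all of them.

We use three standard facts. First, $\nabla\mathcal R(0)=0$ and $\nabla^2\mathcal R(h)=E[f(\mathbf x^\top h\mid\mathbf x)\mathbf x\mathbf x^\top]$. Hence B1 and B2 give

$$\tfrac12\underline f\,\Sigma\preceq\nabla^2\mathcal R(h)\preceq\bar f\,\Sigma\qquad\text{for }\|h\|_\Sigma\le c.\tag{A.2}$$

Second, let $\phi_i=\phi(\mathbf x_i,\epsilon_i,\cdot)$ be 1-Lipschitz with $\phi_i(0)=0$, and let $\varsigma_i$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$E\sup_{h\in\mathcal H}\Big|\sum_i\{\phi_i(\mathbf x_i^\top h)-E\phi_i(\mathbf x_i^\top h)\}\Big|\le4E\sup_{h\in\mathcal H}\Big|\sum_i\varsigma_i\mathbf x_i^\top h\Big|.\tag{A.3}$$

The right side is $\lesssim R\sqrt{nL}$ if $\|h\|_1\le R$ on $\mathcal H$. It is $\lesssim r\sqrt{nq}$ if $\mathcal H$ lies in a $q$-dimensional subspace and $\|h\|_\Sigma\le r$ on $\mathcal H$.

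Third, since $L=o(n)$, Bernstein's inequality gives $\max_j|\sigma_j-1|=o_p(1)$. For any nonrandom function $|\phi|\le1$ it also gives, with high probability,

$$\Big\|\sum_i\{\phi(\mathbf x_i,\epsilon_i)\mathbf x_i-E\phi(\mathbf x,\epsilon)\mathbf x\}\Big\|_\infty\le\tfrac32\sqrt{nL}\le\tfrac38\mu_n.\tag{A.4}$$

In the next two lemmas, $\mathbf u$ is a sub-Gaussian vector of dimension $q=O(s)$ with $E\mathbf u\mathbf u^\top=I$. It and the variables $w$ are functions of $\mathbf x$. In Appendix C they are functions of the primitive variables other than $\epsilon^0$, given which B1 also holds.

**Lemma A1.** *(i) If $\Sigma\succeq cI$, the $L_1$ pilot satisfies $\|\tilde h\|_\Sigma=O_p(r_n)$ and $\|\tilde h\|_1=O_p(\sqrt s\,r_n)$.*

*(ii) Let $\mathcal P$ be a random convex function with Lipschitz constant $O_p(\Lambda_n)$, where $\Lambda_n=o(n)$. With high probability $\sum_i\rho_\tau(\epsilon_i-\mathbf u_i^\top\gamma)+\mathcal P(\gamma)$ has a minimizer, and all minimizers satisfy $\|\gamma\|=O_p(\sqrt{s/n}+\Lambda_n/n)$.*

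**Proof.** Part (i) follows the argument of Belloni and Chernozhukov (2011). We have $\mathcal L(h)\ge-\psi^\top Xh$. By (A.4), with high probability $Q(h)\le Q(0)$ implies $\|h_{T^c}\|_1\le3\|h_T\|_1$, and hence $\|h\|_1\lesssim\sqrt s\|h\|_\Sigma$. If $\|\tilde h\|_\Sigma\ge Br_n$, convexity gives such an $h$ with $\|h\|_\Sigma=Br_n$. There $n\mathcal R(h)\ge cB^2sL$, while the penalty falls by at most $CBsL$. By (A.3), the supremum of $|\mathcal L-n\mathcal R|$ over these $h$ has mean at most $CBsL$. The event therefore has probability $O(1/B)+o(1)$.

For (ii), on the sphere $\|\gamma\|=r\le c$ the criterion exceeds its value at zero by at least $cnr^2-O_p(r\sqrt{ns}+r\Lambda_n)$. Convexity completes the proof. □

**Lemma A2.** *Let $\mathcal W$ be a nonrandom finite family of variables with bounded sub-Gaussian norms. Let $1/n\le r\le1$ and $D=s\log n+\log|\mathcal W|$. Uniformly over $w\in\mathcal W$, $\|\gamma\|\le r$ and $a_i\in\partial\rho_\tau(\epsilon_i-\mathbf u_i^\top\gamma)$,*

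$$\sum_iw_i(a_i-\psi_i)+nE[f(0\mid\cdot)\,w\,\mathbf u^\top]\gamma=O_p\big(\sqrt{nrD}+D+nr^2\big).$$

*For a sub-Gaussian vector $w$ of dimension $O(s)$, the same bound holds in Euclidean norm with $D=s\log n$.*

**Proof.** Take an $n^{-2}$-net of the ball with at most $(3n^2)^q$ points. If $\gamma$ is within $n^{-2}$ of the net point $\gamma'$, then

$$\tau-1\{\epsilon_i\le\mathbf u_i^\top\gamma'+n^{-2}\|\mathbf u_i\|\}\le a_i\le\tau-1\{\epsilon_i<\mathbf u_i^\top\gamma'-n^{-2}\|\mathbf u_i\|\}.$$

This places $w(a-\psi)$ between two functions $\phi^\pm$ determined by $(w,\gamma')$. Both are bounded in absolute value by $|w|1\{|\epsilon|\le|\mathbf u^\top\gamma'|+n^{-2}\|\mathbf u\|\}$. By B1 and the Cauchy–Schwarz inequality, $E|\phi^\pm|^k\le k!\,C^kr$ for $k\ge2$, and

$$E\phi^\pm=-E[f(0\mid\cdot)w\mathbf u^\top]\gamma+O(r^2+\sqrt q/n^2).$$

Bernstein's inequality and a union bound prove the first claim. For the second, apply the first to a $1/2$-net of directions. □

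By the *restricted problem* we mean (3) with $\beta_{T^c}=0$.

**Lemma A3.** *Suppose the pilot is $r_n$-consistent and $\lambda_n\ll\sqrt{n/s}$. All solutions $\hat h$ and dual vectors $\hat a$ of the restricted problem satisfy $\|\hat h\|_\Sigma=O_p(\sqrt{s/n})$ and $\|X_T^\top\hat a\|=o_p(\sqrt n)$. For every nonrandom nonempty $S\subset T^c$,*

$$\max_{j\in S}|X_j^\top\hat a-Z_j|=o_p(\sqrt n)+O_p\big((ns)^{1/4}\sqrt{\log|S|}+\log|S|\big).\tag{A.5}$$

*In particular, $\max_{j>s}|X_j^\top\hat a-Z_j|=o_p(\sqrt{nL})$ and $\max_{j>s}|X_j^\top\hat a|=O_p(\sqrt{nL})$.*

**Proof.** With high probability, $\omega_j\le2/b_0$ for $1\le j\le s$. The restricted penalty then has Lipschitz constant $O(\lambda_n\sqrt s)=o(\sqrt n)$. Lemma A1(ii) with $\mathbf u=\Sigma_T^{-1/2}\mathbf x_T$, together with (A.1), gives the first two claims.

Since $\underline f\Sigma\preceq J\preceq\bar f\Sigma$, the norms $\|J_T^{-1}J_{Tj}\|$ and the sub-Gaussian norms of the $w_j$ are bounded. Thus $X_j^\top\hat a=\sum_iw_{ij}\hat a_i+o_p(\sqrt n)$ uniformly in $j$. Also $E[f(0\mid\mathbf x)w_j\mathbf x_T]=0$. Lemma A2 with $r\asymp\sqrt{s/n}$ now gives (A.5), because $s^3\log^2n=o(n)$. Finally, $\max_j|Z_j|=O_p(\sqrt{nL})$. □

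The next lemma compares the pilot with its population version, as van de Geer (2018) does for least squares.

**Lemma A4.** *Suppose $cI\preceq\Sigma\preceq CI$. There is a nonrandom $h^\circ$ with $O(s)$ nonzero entries such that $\|h^\circ\|\lesssim r_n$ and the $L_1$ pilot satisfies $\|\tilde h-h^\circ\|=O_p(\sqrt{s/n})$.*

**Proof.** Let $h^\circ$ minimize $n\mathcal R(h)+\mu_n\sum_{j\ge1}|\beta_j^*+h_j|$. The penalty falls by at most $\mu_n\sqrt s\|h\|$ from its value at zero, so (A.2) gives $\|h^\circ\|\lesssim r_n$. Write $-n\nabla\mathcal R(h^\circ)=\mu_nt$, where $t_0=0$ and $t_j\in\partial|\beta_j^*+h_j^\circ|$. Since $\Sigma\preceq CI$, we have $\|t\|\lesssim nr_n/\mu_n\lesssim\sqrt s$. Hence $S=T\cup\{j:|t_j|\ge1/4\}$ has $O(s)$ elements. It contains the support of $h^\circ$.

Put $\psi_i^\circ=\psi_\tau(\epsilon_i-\mathbf x_i^\top h^\circ)$ and $N=X^\top\psi^\circ-\mu_nt$, so that $EN=0$. Define

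$$\mathcal B(\delta)=\mathcal L(h^\circ+\delta)-\mathcal L(h^\circ)+\psi^{\circ\top}X\delta\ge0.$$

With high probability, $\|N\|_\infty\le3\mu_n/8$ and all $\sigma_j\ge7/8$. Then, with $\sigma_0=1$,

$$Q(h^\circ+\delta)-Q(h^\circ)\ge\mathcal B(\delta)+\tfrac14\mu_n\|\delta_{S^c}\|_1-\big(\|N_S\|+\mu_n\|\sigma_S-1\|\big)\|\delta\|.$$

The last bracket is $O_p(\sqrt{ns})$. Work on the event that it is at most $M\sqrt{ns}$, where $M\ge1$.

If $\|\tilde h-h^\circ\|\ge r:=B\sqrt{s/n}$, convexity gives a $\delta$ with

$$\|\delta\|=r,\qquad\|\delta_{S^c}\|_1\le Mr\sqrt{s/L},\qquad\mathcal B(\delta)\le Mr\sqrt{ns}.$$

On the set defined by the first two conditions, (A.2) gives $E\mathcal B(\delta)\ge cBr\sqrt{ns}$. Splitting $\delta$ into $\delta_S$ and $\delta_{S^c}$ in (A.3) gives $E\sup|\mathcal B-E\mathcal B|\lesssim Mr\sqrt{ns}$. So such a $\delta$ exists with probability $O(M/B)$. □

We turn to noise stability. Fix $B$ and let

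$$K=\{h:\|h\|_\Sigma\le Br_n,\ \|h\|_1\le B\sqrt s\,r_n\}.$$

Let $H$ minimize $Q$ over $K$, with ties broken by the least $\|\beta^*+h\|$. Then $H=\tilde h$ whenever $\tilde h\in K$.

Form a set $I$ by including each index independently with probability $\vartheta\in(0,1)$. For $i\in I$, draw $\epsilon_i'$ afresh from $f(\cdot\mid\mathbf x_i)$. For $i\notin I$, put $\epsilon_i'=\epsilon_i$. In the rest of this appendix, primes mark quantities computed from $(X,\epsilon')$, and constants may depend on $B$.

**Lemma A5.** *If $\Sigma\succeq cI$, then $E\|H-H'\|^2\lesssim\vartheta r_n^2+r_n^3$ for large $n$.*

**Proof.** Let $g=XH$, and let $a$ be the dual vector of least norm, with the constraint included in the penalty.

*Step 1: dependence of $g_i$ on $\epsilon_i$.* Replace the $i$th loss by $\tau(\epsilon_i-\mathbf x_i^\top h)$, and call the resulting $i$th fitted value $g_i^+$. Define $g_i^-$ in the same way with slope $\tau-1$. Neither depends on $\epsilon_i$. Adding the two optimality inequalities gives $g_i^-\le g_i^+$.

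The original criterion agrees with the first modified one on the open half-space $\mathbf x_i^\top h<\epsilon_i$. By convexity, being the minimizer of least norm is a local property. Thus $g_i<\epsilon_i$ if and only if $g_i^+<\epsilon_i$, and then $g_i=g_i^+$. The same argument applies on the other side, so

$$g_i=\operatorname{median}(g_i^-,\epsilon_i,g_i^+).$$

Put $m_i=\operatorname{median}(g_i^-,0,g_i^+)$ and $e_i=|g_i-m_i|$. Then $\psi_i(g_i-m_i)\ge\tau(1-\tau)e_i$ and $E\psi_im_i=0$. Therefore

$$\sum_iEe_i\lesssim E\psi^\top XH\le B\sqrt s\,r_nE\|X^\top\psi\|_\infty\lesssim nr_n^2.\tag{A.6}$$

*Step 2: comparison of the two samples.* Let $D_i=(a_i-a_i')(g_i-g_i')$. Both problems have the same penalty, so monotonicity of its subdifferential gives $\sum_iD_i\ge0$.

Let $\mathcal F_i$ be generated by $X$ and all $(\epsilon_k,\epsilon_k')$ with $k\ne i$. Given $\mathcal F_i$, the numbers $m_i,m_i'$ are fixed, $a_i$ is a function of $\epsilon_i$, and $a_i'$ is a function of $\epsilon_i'$. Hence $(a_i-a_i')(m_i-m_i')$ has the same mean given $i\in I$ as given $i\notin I$. It differs from $D_i$ by at most $e_i+e_i'$. It follows that

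$$E[D_i\mid i\in I]\le E[D_i\mid i\notin I]+4Ee_i.$$

Summing, and using $\sum_iED_i\ge0$ and (A.6), we obtain

$$-\sum_iE[D_i\mid i\notin I]\lesssim\vartheta nr_n^2.\tag{A.7}$$

*Step 3: curvature.* Choose a constant $b>0$ such that $f(\cdot\mid\mathbf x)\ge\underline f/2$ on $[-b,b]$, and such that $\{\epsilon>b\}$ and $\{\epsilon<-b\}$ both have conditional probability at least $c$. Let a bar denote truncation to $[-b,b]$. Let $\Delta_i$ be the distance between the interval $[\bar g_i^-,\bar g_i^+]$ and its primed version. It is $\mathcal F_i$-measurable.

If $i\notin I$, then $D_i\le0$ by convexity of $\rho_\tau$. If moreover $\epsilon_i$ lies strictly between the two intervals, the two residuals have opposite signs and $D_i\le-\Delta_i$. This has conditional probability at least $\underline f\Delta_i/2$. So (A.7) gives

$$\sum_iE\Delta_i^2\lesssim\vartheta nr_n^2.$$

Next, $\bar g_i=\bar g_i^+$ when $\epsilon_i>b$, and $\bar g_i=\bar g_i^-$ when $\epsilon_i<-b$. Hence the length $k_i=\bar g_i^+-\bar g_i^-$ satisfies $k_i\lesssim E[e_i\mid\mathcal F_i]$. By (A.6), $\sum_iEk_i\lesssim nr_n^2$. We also have

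$$|\bar g_i-\bar g_i'|\le\Delta_i+k_i+k_i'.$$

*Step 4: return to the coefficients.* For nonrandom $h_1,h_2\in K$, B2 gives $E|\mathbf x^\top(h_1-h_2)|\ge c\|h_1-h_2\|_\Sigma$. Truncation changes $\mathbf x^\top h_1$ or $\mathbf x^\top h_2$ with probability $O(r_n^2)$. By the Cauchy–Schwarz inequality, for large $n$,

$$E\big|\overline{\mathbf x^\top h_1}-\overline{\mathbf x^\top h_2}\big|\ge c\|h_1-h_2\|.$$

Let $\Gamma_0$ be the largest deviation, over $K^2$, of the corresponding sample average from this mean. Symmetrize, and apply contraction first to the absolute value and then to the truncation. This gives $E\Gamma_0\lesssim\sqrt s\,r_n\sqrt{L/n}=r_n^2$.

Put $A^2=n^{-1}\sum_i\Delta_i^2$ and $\Gamma=\Gamma_0+n^{-1}\sum_i(k_i+k_i')$. We have shown that

$$\|H-H'\|\lesssim A+\Gamma,\qquad EA^2\lesssim\vartheta r_n^2,\qquad E\Gamma\lesssim r_n^2.$$

Since also $\|H-H'\|\lesssim r_n$, we get $\|H-H'\|^2\lesssim A^2+r_n\Gamma$. Take expectations. □

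**Proof of Proposition 3.1.** Suppose first that $\Sigma\preceq CI$. By Lemma A4,

$$\sum_{j>s}\tilde h_j^2Z_j^2\le2\sum_{j>s}(h_j^\circ)^2Z_j^2+2\|\tilde h-h^\circ\|^2\max_jZ_j^2.$$

The first term has mean $O(nr_n^2)=O(sL)$. The second is $O_p(s/n)\,O_p(nL)$.

Now suppose $sL^3=O(n)$, so that $r_n\lesssim1/L$. Take $\vartheta=1/L$. Lemma A5 gives $E\|H-H'\|^2\lesssim r_n^2/L$. We use the method of exchangeable pairs (see Chatterjee, 2007). Direct calculation gives $E[Z_j-Z_j'\mid X,\epsilon]=Z_j/L$ and

$$E[(Z_j-Z_j')^2\mid X,\epsilon]\le V:=L^{-2}\max_kZ_k^2+L^{-1}\max_k\sum_iw_{ik}^2.$$

Put $Y=\sum_{j>s}H_j^2Z_j^2$. Exchangeability yields

$$\begin{aligned}\frac2LEY&=E\sum_{j>s}(Z_j-Z_j')(Z_jH_j^2-Z_j'H_j'^2)\\&=E\sum_{j>s}(Z_j-Z_j')^2H_jH_j'+E\sum_{j>s}(Z_j-Z_j')(H_j-H_j')(Z_jH_j+Z_j'H_j')\\&\le E[V\|H\|^2]+2\big(E\|H-H'\|^2\big)^{1/2}\big(E[VY]\big)^{1/2}.\end{aligned}$$

Sub-Gaussian tail bounds and $L=o(n)$ give $EV^4\lesssim(n/L)^4$, and $P(V>Cn/L)\le p^{-20}$ for large $C$. Since $Y\le L^2V$ for large $n$, it follows that $E[VY]\lesssim(n/L)(EY+1)$. Substituting,

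$$EY\lesssim nr_n^2+(nr_n^2)^{1/2}(EY+1)^{1/2}.$$

Thus $EY\lesssim sL$. By Lemma A1(i), $\limsup_nP(H\ne\tilde h)$ is arbitrarily small for large $B$. □

**Proof of O1 and O2 in Theorem 3.1.** In all three cases the pilot is $r_n$-consistent. We use the primal–dual witness argument (Wainwright, 2009). Let $\hat a$ be a dual vector of the restricted problem. It suffices to show that, with high probability,

$$\big(|\tilde\beta_j|\vee n^{-1/2}\big)\,|X_j^\top\hat a|<\lambda_n\qquad\text{for all }j>s.\tag{A.8}$$

Indeed, $\hat a$ is then a dual vector of (3), and every minimizer vanishes outside $T$. Lemma A3 and B3 then give O1 and O2.

By Lemma A3, $n^{-1/2}\max_{j>s}|X_j^\top\hat a|=O_p(\sqrt L)=o_p(\lambda_n)$. In case (c),

$$\max_{j>s}|\tilde\beta_j||X_j^\top\hat a|=O_p(r_n\sqrt{nL})=O_p(\sqrt s\,L),$$

which proves (A.8).

In the other cases, put $R_j=X_j^\top\hat a-Z_j$. By Proposition 3.1, it remains to show that $\max_{j>s}|\tilde h_jR_j|=O_p(\sqrt{sL})$.

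In case (b) we have $sL^2=O(n)$. So (A.5) gives $\max_j|R_j|=O_p(\sqrt n)$, which suffices.

In case (a), apply (A.5) on the support of $h^\circ_{T^c}$ to get $\max_{j>s}|h_j^\circ R_j|=o_p(r_n\sqrt n)$. The remaining part is at most $\|\tilde h-h^\circ\|\max_j|R_j|=O_p(\sqrt{sL})$. □

## Appendix B. Asymptotic normality

Suppose $\hat h$ is supported on $T$, $\|\hat h\|_\Sigma=O_p(\sqrt{s/n})$, and $\hat a_i\in\partial\rho_\tau(\epsilon_i-\mathbf x_i^\top\hat h)$. Lemma A2 with $w=\mathbf u=\Sigma_T^{-1/2}\mathbf x_T$ gives

$$\big\|\Sigma_T^{-1/2}\big(nJ_T\hat h_T-X_T^\top\psi+X_T^\top\hat a\big)\big\|=o_p(\sqrt n).\tag{B.1}$$

**Proof of O3 in Theorem 3.1.** By Lemma A3, the term $X_T^\top\hat a$ in (B.1) is negligible. Since $\underline f\Sigma_T\preceq J_T\preceq\bar f\Sigma_T$,

$$\sqrt n\,\alpha^\top\hat h_T=n^{-1/2}\sum_i\alpha^\top J_T^{-1}\mathbf x_{iT}\psi_i+o_p\big(\|\Sigma_T^{-1/2}\alpha\|\big).$$

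The denominator in O3 is the standard deviation of a summand, and it is of exact order $\|\Sigma_T^{-1/2}\alpha\|$. The standardized summands have bounded third moments by B2, so Lyapunov's theorem applies. □

**Lemma B1.** *In either model of Section 4, under B4 and with an $r_n$-consistent pilot, the oracle properties imply $\lambda_n\ll\sqrt{n/s}$.*

**Proof.** Here $\Sigma_T=I$ and $J_T=f_0I$, where $f_0=Ef(0\mid\mathbf x)$. By O2 and (A.1), $X_j^\top\hat a=\lambda_n\omega_j=\lambda_n(1+o_p(1))$ uniformly in $1\le j\le s$. By O1 and O2, (B.1) applies. With $\alpha=s^{-1/2}(0,1,\dots,1)^\top$ it gives

$$\sqrt n\,f_0\,\alpha^\top\hat h_T=n^{-1/2}\sum_i\bar z_i\psi_i-\lambda_n\sqrt{s/n}\,(1+o_p(1))+o_p(1).$$

The left side and the first term on the right both converge to $N(0,\tau(1-\tau))$. This rules out any subsequence along which $\lambda_n\sqrt{s/n}$ has a limit in $(0,\infty]$. □

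## Appendix C. Lower bounds

We first describe the pilot in model 1, and in model 2 with $\eta=0$. Call a covariate *structured* if it is not a noise covariate. Each structured covariate is a linear combination of the orthonormal variables

$$\mathbf u=(1,z_1,\dots,z_s,v)^\top\qquad\text{or}\qquad\mathbf u=(1,z_1,\dots,z_s,v,v_1,\dots,v_d,\xi^\top)^\top,$$

respectively. Let $U$ be the matrix with rows $\mathbf u_i^\top$.

There is a linear functional $\ell$ on the span of $\mathbf u$ with $\ell(1)=0$ and $\ell(z_j)=\sigma_j$ for every structured covariate. In model 1 it has

$$\ell(v)=\Big(\sigma_{s+1}-0.8s^{-1/2}\sum_{j=1}^s\sigma_j\Big)\Big/0.6.$$

In model 2, where the loadings are one, it has

$$\ell(v)=\tfrac32-\sqrt s,\qquad\ell(v_l)=\sqrt{2+1/d}-\sqrt{s/d},\qquad\ell(\xi_l)=0.$$

Identify $\ell$ with its vector of values on $\mathbf u$, so that $\|\ell\|=O_p(\sqrt s)$. Consider the reduced problem

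$$\min_\gamma\ \sum_i\rho_\tau(\epsilon_i-\mathbf u_i^\top\gamma)+\mu_n\ell^\top\gamma.\tag{C.1}$$

Its dual vectors satisfy $U^\top a=\mu_n\ell$. By Lemmas A1(ii) and A2, all its minimizers satisfy

$$\|\gamma\|=O_p(r_n),\qquad\|nf_0\gamma-U^\top\psi+\mu_n\ell\|=O_p(\varrho_n),\qquad\varrho_n=\sqrt{nr_ns\log n}+sL.\tag{C.2}$$

Under B4, $\varrho_n=o(nr_n)$. If also $L\le s$, then $\varrho_n=o(\sqrt{nL})$.

Choose $a$ as a function of $(U,\epsilon)$. Then $X_0^\top a=0$, and $X_j^\top a=\mu_n\sigma_j$ for every structured covariate. The noise covariates are independent of $a$, and $\|a\|^2\le n$. So with high probability they all satisfy $|X_j^\top a|\le2\sqrt{nL}<\mu_n\sigma_j$.

Say that $\beta$ *represents* $\gamma$ if it vanishes on the noise covariates, its slopes are nonnegative, and $\mathbf x^\top(\beta-\beta^*)=\mathbf u^\top\gamma$. By (A.1), the following holds with high probability.

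**(R)** If some minimizer of (C.1) has a representation, then $a$ is a dual vector of (2), and every minimizer of (2) represents a minimizer of (C.1).

**Proof of Theorem 4.1.** Sufficiency follows from Theorem 3.1(a) and (c). For necessity, Lemma B1 gives $\lambda_n\ll\sqrt{n/s}$, so Lemma A3 applies.

(i) Since $s\ge2$, we have $\ell(v)\le-0.1\sqrt s$ with high probability. By (C.2), $\gamma_v\ge cr_n$ with high probability. The coefficient vector corresponding to $\gamma$ has $\beta_{s+1}=\gamma_v/0.6$ and active slopes $1+O_p(r_n)$, so it is a representation. By (R), $\tilde\beta_{s+1}\ge cr_n$ with high probability.

On the event in O1, a dual vector $\hat a$ of (3) is also one of the restricted problem, and

$$|X_{s+1}^\top\hat a|\le\lambda_n\omega_{s+1}\le\lambda_n/(cr_n).$$

By (A.5), $n^{-1/2}X_{s+1}^\top\hat a=0.6\,n^{-1/2}\sum_iv_i\psi_i+o_p(1)$, where $v_i$ is the $i$th observation of $v$. This has a nondegenerate normal limit. The displayed bound can therefore hold with high probability only if $\lambda_n/(r_n\sqrt n)\to\infty$, that is, $\lambda_n\gg\sqrt{sL}$.

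(ii) Let $j^*$ maximize $|Z_j|$ over the noise covariates. Given $\epsilon$, their scores are independent $N(0,\|\psi\|^2)$ variables. So $|Z_{j^*}|\ge2c\sqrt{nL}$ with high probability, for some $c>0$.

For fixed $M$, take the pilot that equals $Mr_n$ in coordinate $j^*$ and agrees with $\beta^*$ elsewhere. It is $r_n$-consistent. On the event in O1, Lemma A3 and (A.1) give $c\sqrt{nL}\le\lambda_n/(Mr_n)$ with high probability. Hence $\liminf_n\lambda_n/(\sqrt s\,L)\ge cM$, and $M$ is arbitrary. □

**Proof of Theorem 4.2.**

*Step 1: regularity.* Given $\mathbf x$, the error is a mixture of two fixed normal laws, each with $\tau$th quantile zero. This gives B1. Given $\zeta$, the variable $\mathbf x^\top\delta$ is normal with second moment at most $2\|\delta\|_\Sigma^2$. This gives B2, and B3 is immediate.

Let $\gamma_z$, $\gamma_v$ and $\gamma_{v_l}$ be the coefficients of $(z_1,\dots,z_s)$, $v$ and $v_l$ in $\mathbf x^\top\delta$. These variables and the constant are orthonormal, and they are orthogonal to the remaining terms. Moreover,

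$$(\delta_1,\dots,\delta_s)=\gamma_z-s^{-1/2}\Big(\gamma_v+d^{-1/2}\sum_l\gamma_{v_l}\Big)(1,\dots,1).$$

Hence $\|\delta_T\|\le2\|\delta\|_\Sigma$ for every $\eta\ge0$.

*Step 2: the pilot at $\eta=0$.* Put $\nu=\mu_n/(nf_0)$. By (C.2) and (A.4) applied to $\mathbf u$, with high probability every minimizer of (C.1) has $\|\gamma/\nu+\ell\|_\infty\le1$. In particular,

$$(\sqrt s-3)\nu\le\gamma_v\le\sqrt s\,\nu,\qquad\gamma_{v_l}\ge(\sqrt{s/d}-3)\nu,\qquad|\gamma_{\xi_l}|\le\nu.$$

Since $\sqrt{s/d}\ge10$, it follows that $\gamma_{v_l}>|\gamma_{\xi_l}|+\gamma_v/(2\sqrt d)$.

Choose any $\beta_\theta\ge0$ with $\frac23\sum_\theta\beta_\theta=\gamma_v$. The coefficients of $z_l^\pm$ are then determined by

$$\frac{\beta_l^++\beta_l^-}{\sqrt{2+1/d}}=\gamma_{v_l},\qquad\frac{\beta_l^+-\beta_l^-}{\sqrt{2+1/d}}=\gamma_{\xi_l}-\frac1{3\sqrt d}\sum_\theta\beta_\theta\theta_l,$$

and they are strictly positive. These relations and Step 1 give $\|\beta-\beta^*\|\lesssim\|\gamma\|\lesssim r_n$, so the active slopes are positive too. By (R), with high probability every minimizer of (2) at $\eta=0$ satisfies

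$$\beta_l^\pm>0\ \text{ for all }l,\qquad\sum_\theta\beta_\theta>cr_n,\qquad\|\beta-\beta^*\|<Cr_n.\tag{C.3}$$

*Step 3: breaking the tie.* The dual vectors of (2) form the subdifferential of its optimal value, which is a finite convex function of $y$. Since $y$ has a density given $X$, the dual vector $a$ at $\eta=0$ is almost surely unique. Define

$$G(a)=\sum_ia_i(\zeta_i\xi_i+\xi_i')\in\mathbb R^d,\qquad\theta^*=\operatorname{sign}G(a).$$

Here and below, the subscript $i$ denotes the $i$th observation. The $\xi_i'$ are independent of the problem at $\eta=0$, and $a\ne0$ on the event of Step 2. So on that event no coordinate of $G(a)$ vanishes, almost surely.

Fix such a sample of the primitive variables and let $\eta\downarrow0$. The minimizers of (2) stay bounded, and (A.1) passes to the limit. Hence the minimizers approach the solution set at $\eta=0$, and the dual vectors $a^\eta$ converge to $a$. In particular, (C.3) persists for small $\eta$.

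Since $\beta_l^+$ and $\beta_l^-$ are both positive, (A.1) gives $\sum_ia_i^\eta\xi_i=0$. Therefore

$$X_\theta^\top a^\eta=(9/4+2\eta^2)^{-1/2}\Big\{\sum_ia_i^\eta(\bar z+v)_i+\eta\,d^{-1/2}\theta^\top G(a^\eta)\Big\}.$$

These numbers are at most $\mu_n$ and converge to $\mu_n$. For small $\eta$ they have a unique maximum at $\theta^*$. So $|X_\theta^\top a^\eta|<\mu_n$ and $\tilde\beta_\theta=0$ for all $\theta\ne\theta^*$.

By dominated convergence, we can choose a nonrandom $\eta_n\in(0,1/n]$ such that, with high probability,

$$\tilde\beta_{\theta^*}>cr_n,\qquad\|\tilde\beta-\beta^*\|<Cr_n.\tag{C.4}$$

This completes the proof of (i).

*Step 4: the score of the winner.* Put $W=\sum_i\psi_i\xi_i$. The density of $\epsilon$ at zero given $\zeta$ is proportional to $2+\zeta$, so $E[\zeta f(0\mid\zeta)]=f_0/2$. By (C.2), $\|nf_0\gamma_\xi-W\|=O_p(\varrho_n)$. Lemma A2 with $w=\zeta\xi+\xi'$ then gives

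$$\|G(a)-G^0\|=o_p(\sqrt{nd}),\qquad G^0=\sum_i\psi_i\{(\zeta_i-\tfrac12)\xi_i+\xi_i'\}.$$

Given all $(\zeta_i,\epsilon_i)$, the $d$ pairs $(G_l^0,W_l)$ are independent and identically distributed centered normal vectors. Because $\psi_i$ is independent of $\zeta_i$, their covariance matrix is

$$n\tau(1-\tau)\left\{\begin{pmatrix}9/4&-1/2\\-1/2&1\end{pmatrix}+o_p(1)\right\}.$$

The correlation tends to $-1/3$, and $d\to\infty$. So $\operatorname{sign}(G^0)^\top W\le-cd\sqrt n$ with high probability.

For every $t>0$, the number of coordinates in which $\theta^*$ and $\operatorname{sign}(G^0)$ differ is at most

$$\#\{l:|G_l^0|\le t\sqrt n\}+\|G(a)-G^0\|^2/(t^2n).$$

The first term has mean $O(td)$ and the second is $o_p(d)$. As $t$ is arbitrary, this number is $o_p(d)$. Since $\|W\|=O_p(\sqrt{nd})$, the Cauchy–Schwarz inequality gives, with high probability,

$$d^{-1/2}\theta^{*\top}W\le-c\sqrt{nL}.\tag{C.5}$$

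*Step 5: the second stage.* Let $\lambda_n\le\sqrt s\,L$. Then $\lambda_n\sqrt s\le sL=o(\sqrt{nL})$. On the event $\hat\beta_{T^c}=0$, the estimator solves the restricted problem, so $\|\hat h\|=O_p(r_n)$ by Lemma A1(ii). Let $\hat a$ be a dual vector of (3). By (A.1),

$$\sum_i\hat a_i\bar z_i=O_p(\lambda_n\sqrt s)=o_p(\sqrt{nL}).$$

Lemma A2, with $\mathbf u=\mathbf x_T$ and $w=(v,\xi^\top)^\top$, gives

$$\sum_i\hat a_i(v)_i=o_p(\sqrt{nL}),\qquad\Big\|\sum_i\hat a_i\xi_i-W\Big\|=o_p(\sqrt{nL}).$$

The term involving $\eta_n\le1/n$ contributes $O_p(\sqrt d)$ to $X_{\theta^*}^\top\hat a$. By (C.5), $|X_{\theta^*}^\top\hat a|\ge c\sqrt{nL}$ outside an event of vanishing probability.

On the other hand, (A.1) and (C.4) give

$$|X_{\theta^*}^\top\hat a|\le\lambda_n\omega_{\theta^*}\le\lambda_n/(cr_n).$$

Since $r_n\sqrt{nL}=\sqrt s\,L$, the two bounds are incompatible when $\lambda_n\le c_*\sqrt s\,L$ and $c_*$ is small enough. This proves (ii).

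For (iii), if $s^2L^2=o(n)$, the range in Theorem 3.1(c) is nonempty. Conversely, suppose the oracle properties hold. Part (ii), applied along subsequences, gives $\lambda_n>c_*\sqrt s\,L$ for all large $n$. Lemma B1 gives $\lambda_n\ll\sqrt{n/s}$. Hence $s^2L^2=o(n)$. □
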